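# A SHORT PROOF OF AKAIKE'S BOUNDS FOR THE ENTROPY MAXIMIZING ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Summary

Akaike showed that the shrinkage factor of his estimator of a $p$-variate normal mean, with unit covariance matrix, lies between the positive part Stein factors with constants $p$ and $p-1$. Both bounds, their sharpness and the uniqueness of the underlying maximum likelihood estimate follow from one formula, which expresses the amount of shrinkage as an average of a decreasing function.

## 1. Introduction

Stein [11] discovered that an observation $\boldsymbol z$ from $N(\boldsymbol\xi,I_p)$ is an inadmissible estimator of $\boldsymbol\xi$ under squared error loss when $p\geq3$. James and Stein [6] improved on it by multiplying it by a function of $w=\|z\|^2$. Akaike [1] arrived at such a multiplier through the likelihood. He took the factor which is best when $\lambda=\|\boldsymbol\xi\|^2$ is known, and replaced $\lambda$ by its maximum likelihood estimate $\hat\lambda$ based on $w$. He called the result the entropy maximizing estimator. His main result, in Section 4 of [1], is that $\hat\lambda$ is unique and that it and the resulting factor $\rho$ satisfy

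$$\{w-p\}^+\leq\hat\lambda\leq\{w-(p-1)\}^+,\qquad \Big\{1-\frac pw\Big\}^+\leq\rho\leq\Big\{1-\frac{p-1}w\Big\}^+,\tag{1.1}$$

where $\{x\}^+=\max(x,0)$. The constant $p$ is sharp as $w\downarrow p$, and $p-1$ is sharp as $w\to\infty$. He also obtained corresponding bounds and limits for one component of $\rho$, the angle factor.

The angle factor is a ratio of modified Bessel functions. The proof in [1] treats the bounds one at a time, using recurrence relations, a Turán type inequality and a variance inequality. It takes the limits from the expansions of the Bessel functions at zero and infinity. These ingredients have a literature of their own. The bounds for the ratio go back to Amos [2], the monotonicity which makes $\hat\lambda$ unique was also proved by Simpson and Spector [10], and $\hat\lambda$ was studied further by Saxena and Alam [8]. The simplest earlier proof of the two ratio bounds known to us is that of Ruiz-Antolín and Segura ([7], Theorems 1 and 2; see also Segura [9]). It establishes a comparison theorem for Riccati equations and applies it to two equations, checking for each the monotonicity of a nullcline and an initial slope obtained from the power series. Sharpness at infinity again comes from the asymptotic expansion.

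We work instead with the difference $w-\hat\lambda$. In a suitable variable it is a quotient of two functions vanishing at the origin, and the quotient of their derivatives visibly decreases from $p$ to $p-1$. This gives the two bounds and the two limits together, and uniqueness follows in one more line. No recurrence relation, series, asymptotic expansion or comparison theorem is needed, nor any quoted property of Bessel functions. Sections 2 to 4 contain the whole proof, for every dimension $p\geq1$, and the full statement is collected at the end of Section 4.

The tools are classical. Passing from a quotient of derivatives to the quotient itself is the monotone form of l'Hôpital's rule (Anderson, Vamanamurthy and Vuorinen [3]), which has often been applied to Bessel functions, for example by Baricz and Mehrez [4]. The two derivative formulas are radial forms of the Green and Rellich–Pohozaev identities. One combination of them is an integral of Lommel (G. N. Watson [12], §5.11), whose positivity is the Turán type inequality used in [1]. Our contribution is to take their quotient. We claim no novelty for the resulting properties of Bessel functions; for related monotonicity theorems see Yang and Zheng [14].

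## 2. Likelihood and shrinkage factor

Let $\boldsymbol u$ be uniformly distributed on the unit sphere of $\mathbb R^p$ and let $\boldsymbol t$ be its first coordinate. For $s\geq0$ put

$$F(s)=\mathrm E\exp(s\boldsymbol t),\qquad R(s)=F'(s)/F(s).$$

The density of $N(\boldsymbol\xi,I_p)$ with respect to $N(0,I_p)$ is $\exp\{(\boldsymbol\xi,z)-\lambda/2\}$. Under $N(0,I_p)$ the direction of $\boldsymbol z$ is uniform and independent of its length. Averaging over the direction, we find that the likelihood based on $w=\|z\|^2>0$ is, up to a factor free of $\lambda$,

$$L(\lambda)=\exp(-\lambda/2)\,F\big((\lambda w)^{1/2}\big),\qquad\lambda\geq0.\tag{2.1}$$

The same averaging shows that the conditional mean of $(\boldsymbol\xi,\boldsymbol z)$ given $w$ is $sR(s)$, where $s=(\lambda w)^{1/2}$. Hence the multiplier of $\boldsymbol z$ which minimizes the conditional mean squared error is $(\lambda/w)^{1/2}R(s)$. Akaike's estimator is $\rho\boldsymbol z$ with

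$$\rho=(\hat\lambda/w)^{1/2}\,R\big((\hat\lambda w)^{1/2}\big),\tag{2.2}$$

where $\hat\lambda$ maximizes $L$. The two terms of this product are his amplitude factor and angle factor. (In Bessel notation $R=I_{p/2}/I_{p/2-1}$, but we shall not use this.)

We need two standard facts (cf. G. S. Watson [13]). First, since $\|\boldsymbol u\|=1$, the function $F(\|x\|)=\mathrm E\exp\{(x,\boldsymbol u)\}$ on $\mathbb R^p$ equals its own Laplacian. In polar coordinates this reads

$$sF''+(p-1)F'=sF.\tag{2.3}$$

Second, *$R$ increases strictly from $0$ to $1$*. Indeed, $R(s)$ and $R'(s)$ are the mean and variance of $\boldsymbol t$ when its distribution is reweighted by $\exp(st)/F(s)$. Thus $R(0)=0$, $R<1$ and $R'>0$. For every $c<1$ we then have $\exp\{sR(s)\}\geq F(s)\geq \exp(cs)\,\mathrm P(\boldsymbol t>c)$, so the limit of $R$ is at least $c$.

## 3. Shrinkage as an average

The amount of shrinkage $w-\hat\lambda$ will turn out, for $w>p$, to be a value of the function

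$$T(s)=s\Big(\frac1{R(s)}-R(s)\Big),\qquad s>0.\tag{3.1}$$

Write $T=N/D$, where $N=s^p(F^2-F'^2)$ and $D=s^{p-1}FF'$. Both $N$ and $D$ vanish at $0$. Differentiating them and eliminating $F''$ by (2.3), we get

$$N'=s^{p-1}\{pF^2+(p-2)F'^2\},\qquad D'=s^{p-1}\{F^2+F'^2\}.$$

Therefore

$$T(s)=\frac{\int_0^sK(r)D'(r)\,dr}{\int_0^sD'(r)\,dr},\qquad\text{where}\quad K=\frac{N'}{D'}=p-2+\frac2{1+R^2}.\tag{3.2}$$

As $R$ increases from $0$ to $1$, the function $K$ decreases strictly from $p$ to $p-1$. The weight $D'$ is positive, and its total mass is infinite because $F\geq1$. So the running average $T$ behaves as $K$ does.

In detail, (3.2) gives $K(s)<T(s)<p$, whence $T(0+)=p$ and $T'=(K-T)D'/D<0$. Splitting the integral at $b<s$ gives $T(s)\leq K(b)+D(b)/D(s)$. Letting first $s$ and then $b$ tend to infinity, we obtain $T(\infty)=p-1$. Thus

$$T\ \textit{decreases strictly from }p\textit{ to }p-1\textit{ on }(0,\infty).\tag{3.3}$$

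## 4. Analysis of the estimator

Put $W=s/R=sF/F'$. By (3.1) and (2.3),

$$W=T+sR,\qquad W'=\frac{pFF'-s(F^2-F'^2)}{F'^2}=\frac{p-T}{R}.$$

By (3.3), $W$ therefore increases strictly from $p$ to $\infty$. In the variable $s=(\lambda w)^{1/2}$ the logarithm of (2.1) is $\log F(s)-s^2/(2w)$, and for $s>0$ its derivative is

$$R(s)-\frac sw=\frac{R(s)}w\,\{w-W(s)\}.$$

If $w\leq p$ this is negative, so that $\hat\lambda=0$ and $\rho=0$.

If $w>p$ the derivative vanishes at exactly one point $\sigma=W^{-1}(w)$, where it passes from positive to negative. This point is the unique maximum, and it increases from $0$ to $\infty$ as $w$ goes from $p$ to $\infty$. Since $R(\sigma)=\sigma/w=(\hat\lambda/w)^{1/2}$, the two factors in (2.2) are equal, and

$$\rho=\hat\lambda/w,\qquad w-\hat\lambda=W(\sigma)-\sigma R(\sigma)=T(\sigma).\tag{4.1}$$

For the angle factor at an arbitrary $s>0$, let

$$a(s;c)=\frac{(c^2+4s^2)^{1/2}-c}{2s}.$$

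This is the positive solution of $s(1/a-a)=c$, and so it is strictly decreasing in $c$. The definition (3.1) can be rewritten in each of the forms

$$R=a(s;T),\qquad \frac Rs=\frac{1-R^2}{T},\qquad s(1-R)=\frac{TR}{1+R}.\tag{4.2}$$

Inserting (3.3) into (4.1) and (4.2) completes the proof of Akaike's result, in the following form.

**Theorem.** *Let $p\geq1$ be an integer and let $w>0$.*

(i) *The likelihood (2.1) has a unique maximizer $\hat\lambda$. It is $0$ for $w\leq p$, and is the only positive root of the likelihood equation for $w>p$.*

(ii) *With $\tau(w)=w-\hat\lambda$, the shrinkage factor (2.2) is $\rho=1-\tau(w)/w$. On $(p,\infty)$ the function $\tau$ is strictly decreasing, with limit $p$ as $w\downarrow p$ and limit $p-1$ as $w\to\infty$. In particular (1.1) holds, with strict inequalities for $w>p$, and neither constant can be improved.*

(iii) *The angle factor satisfies $a(s;p)<R(s)<a(s;p-1)$ for all $s>0$. Moreover $R(s)=s/p+o(s)$ as $s\to0$, and $R(s)=1-(p-1)/(2s)+o(1/s)$ as $s\to\infty$.*

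## 5. Discussions

The analysis of $R$ does not depend on $p$ being an integer. For real $p>1$ give $\boldsymbol t$ the density proportional to $(1-t^2)^{(p-3)/2}$ on $(-1,1)$. One integration by parts gives $s(F-F'')=(p-1)F'$, which is (2.3), and the argument after (2.3) is unchanged.

Akaike also considered the Bayes risk in the setting of Efron and Morris [5], where the $\xi_i$ are independent $N(0,A^2)$ and $C=1/(1+A^2)$. He remarked that his estimator improves on $\boldsymbol z$ when $C>1/2$ or $p\geq6$. For completeness we deduce this from the theorem, in a slightly wider range.

Since $\mathrm E(\boldsymbol\xi\mid\boldsymbol z)=(1-C)\boldsymbol z$, the reduction in Bayes risk is

$$G=\mathrm E\|\boldsymbol z-\boldsymbol\xi\|^2-\mathrm E\|\rho\boldsymbol z-\boldsymbol\xi\|^2=\mathrm E\Big\{\tau(\boldsymbol w)\Big(2C-\frac{\tau(\boldsymbol w)}{\boldsymbol w}\Big)\Big\}.$$

We have $0<\tau(w)\leq w$, with $\tau(w)<w$ for $w>p$. Hence $G>0$ if $C\geq1/2$.

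Now let $n=p-2\geq3$. The variable $C\boldsymbol w$ is chi-squared with $p$ degrees of freedom, and its density at $v$ is $v/n$ times that of a chi-squared variable $\boldsymbol v$ with $n$ degrees of freedom. Writing $\tau$ for $\tau(\boldsymbol v/C)$, we get

$$G=\frac Cn\,\mathrm E\{\boldsymbol v^2-(\boldsymbol v-\tau)^2\}.$$

By the theorem, either $p-1\leq\tau\leq p$ or $\boldsymbol v\leq\tau=\boldsymbol v/C<p-1$. In both cases $|\boldsymbol v-\tau|\leq|\boldsymbol v-(n+1)|+1$. As $\mathrm E(\boldsymbol v-n-1)^2=2n+1<n^2$, Minkowski's inequality gives

$$\mathrm E(\boldsymbol v-\tau)^2\leq\{(2n+1)^{1/2}+1\}^2<4n+2<n(n+2)=\mathrm E\boldsymbol v^2.$$

Under these normal priors the estimator therefore has smaller Bayes risk than $\boldsymbol z$ whenever $C\geq1/2$ or $p\geq5$. Akaike conjectured, and checked by simulation, that this holds for all $p\geq3$. The remaining cases of that conjecture, $p=3,4$ with $C<1/2$, are not treated here.
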